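# Brouwer's theorem and the limits of variational proofs of the Maximum Principle under reduced differentiability hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Pontryagin Maximum Principle (PMP) holds when the dynamics are differentiable only along the reference process (the Lojasiewicz refinement). With endpoint equality constraints the known proofs are topological, and it has been observed that penalization and other outer approximations do not reach the result. We show that this failure is intrinsic. With $r$ equality constraints, the refined PMP and Brouwer's theorem in dimension $r$ reduce to each other. We then formalize a proof by outer approximation as an application of Ekeland's principle, on an arbitrary complete metric space, in which the data are inspected only near $q$ trajectories at a time. For Mayer problems with state constraints, $q=1$ suffices under classical hypotheses, and $q=2$ suffices under the refined ones if $r\le1$. If $r\ge2$, no bounded $q$ suffices. For explicit families of problems, reducing the constraint violation to a fraction $\delta$ of the linearization error requires $q$ of exact order $\delta^{1-r}$. Either half of the refinement produces this obstruction on its own, and for these families we find the Lipschitz constants at which the exponent changes. We also obtain a non-extremal process that is optimal among all computable processes, and piecewise quadratic systems for which improving a non-extremal control is PPAD-complete.

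*Keywords:* Optimal control; Pontryagin Maximum Principle; Lojasiewicz refinement; Ekeland's principle; Brouwer's theorem; Lower bounds

## 1. Introduction

This paper concerns the means by which necessary optimality conditions can be proved for the problem

$$
\begin{cases}
\text{Minimize } \psi_0(x(T)) \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t)),\quad t\in[S,T],\\
x(S)=x_0\in\mathbb R^n,\quad u(t)\in U\subset\mathbb R^m,\\
\psi_j(x(T))\le0,\quad j=1,\dots,r_1,\\
\varphi(x(T))=0\in\mathbb R^r,\\
g_j(t,x(t))\le0,\quad j=1,\dots,l,\quad t\in[S,T].
\end{cases}\tag{P}
$$

Let $(\bar x,\bar u)$ be a feasible process. Put
$$A(t)=D_xf(t,\bar x(t),\bar u(t)),\quad I=\{0\}\cup\{j\ge1:\psi_j(\bar x(T))=0\},\quad T_j=\{t:g_j(t,\bar x(t))=0\}.$$
The process is an *extremal* if there are numbers $\lambda_j\ge0$, $j\in I$, a vector $\gamma\in\mathbb R^r$ and non-negative measures $\mu_j$ on $T_j$, not all zero, such that the solution of
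$$p^T(t)=-\sum_{j\in I}\lambda_jD\psi_j(\bar x(T))-\gamma^TD\varphi(\bar x(T))+\int_t^Tp^T(s)A(s)\,ds-\sum_{j=1}^l\int_{[t,T]}D_xg_j(s,\bar x(s))\,d\mu_j(s)$$
satisfies
$$p^T(t)f(t,\bar x(t),\bar u(t))=\max_{u\in U}p^T(t)f(t,\bar x(t),u)\quad\text{a.e.}$$
The PMP [22] states that minimizers are extremals.

The Lojasiewicz refinement, developed by Sussmann [24,27], relaxes the classical smoothness assumptions in two ways:

- (a) for $u\ne\bar u(t)$, the field $f(t,\cdot,u)$ need only be continuous;
- (b) the field $f(t,\cdot,\bar u(t))$ need only have a derivative at the point $\bar x(t)$.

Arutyunov and Vinter [2] proved it by finite-dimensional approximations. Shvartsman [23] extended their method to state constraints and the Michel–Penot subdifferential. The multiplier rules behind these proofs [13,15] rest on fixed point theorems.

Shvartsman contrasts such *inner* approximations with *outer* ones [1,10,18,28], in which the constraints are relaxed, a perturbed problem is minimized, and its multipliers are passed to the limit. He observes that no known outer scheme yields the PMP under (a) and (b) when equality constraints are present. The same division appears in Sussmann's classification of proofs into topological and limiting ones [26]. Bressan [6] and Sussmann [25] showed that the refined hypotheses are incompatible with transversality conditions involving the Clarke or limiting normal cone of a general closed set. Their examples leave open whether a better outer approximation could prove the refined PMP for smooth, or even linear, endpoint constraints.

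We formalize this question and answer it. The answer is positive for at most one equality constraint and negative for two or more.

The following hypotheses are used. In them $\varepsilon_0>0$ and $c_f,k_f\in L^1$, and conditions involving $f$ hold for a.e. $t$ and $|x-\bar x(t)|\le\varepsilon_0$.

(H1) $f$ is measurable in $t$ and continuous in $(x,u)$, and $|f(t,x,u)|\le c_f(t)$ for $u\in U$.

(H2) $f(t,\cdot,\bar u(t))$ is differentiable at $\bar x(t)$, and $|f(t,x,\bar u(t))-f(t,\bar x(t),\bar u(t))|\le k_f(t)|x-\bar x(t)|$.

(H3) $\psi_j$ and $\varphi$ are continuous near $\bar x(T)$ and differentiable at $\bar x(T)$. The functions $g_j$ and $D_xg_j$ are continuous.

(H4) Every control that differs from $\bar u$ on a set of measure at most $\varepsilon_0$ has exactly one trajectory.

For comparison we also consider a Lipschitz hypothesis and a classical one.

(L) $f(t,\cdot,u)$ is $k_f(t)$-Lipschitz for every $u\in U$, and $\varphi$ is Lipschitz near $\bar x(T)$.

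(C) (L) holds, and $f(t,\cdot,\bar u(t))$ and $\varphi$ are strictly differentiable at $\bar x(t)$ and $\bar x(T)$, respectively.

To prove the PMP is to show that a non-extremal process can be improved. Fix an integer $k\ge2$ and a tolerance $\delta\ge0$.

**Definition 1.1.** Let $u$ be a control with a unique trajectory $x$. Its *gain* is $s=\max\{\psi_0(\bar x(T))-\psi_0(x(T)),0\}$.

- (i) The control is a *$\delta$-improvement* if $s>0$, the inequality and state constraints hold, and $|\varphi(x(T))|\le\delta s^k$. For $\delta=0$ we call it an *improvement*.
- (ii) To *probe* $u$ is to obtain $x$, together with the restrictions of all data of the problem to the tube of radius $\delta s^k$ about $x$, for all control values.

In our examples $s^k$ is the size of the linearization error. The tube must shrink with the gain, because a fixed tube about $\bar x$ would reveal all small improvements.

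**Definition 1.2.** Let $\mathcal C$ be a class of problems with the same interval, control set and reference process. A *variational scheme of order $q\ge1$ and tolerance $\delta$* for $\mathcal C$ consists of:

- (S1) a nonempty complete metric space $Z$ and maps $u_1,\dots,u_q$ from $Z$ to controls, continuous for convergence in measure;
- (S2) for each $P\in\mathcal C$, a lower semicontinuous function $V_P:Z\to[0,\infty)$, such that $V_P(\zeta)$ depends on $P$ only through the results of probing $u_1(\zeta),\dots,u_q(\zeta)$;
- (S3) a deterministic rule, the same for all $P$, which receives $\zeta$ and these results, adaptively probes at most $q$ further controls, and returns either a $\delta$-improvement or a point $\zeta'$ with
$$V_P(\zeta')+\operatorname{dist}(\zeta',\zeta)<V_P(\zeta).\tag{1.1}$$

Ekeland's principle [12] says that a lower semicontinuous function $V:Z\to[0,\infty)$ has a point $\zeta$ with $V(\zeta')+\operatorname{dist}(\zeta',\zeta)\ge V(\zeta)$ for all $\zeta'$. A scheme therefore proves that a $\delta$-improvement exists. The rule need not be continuous or computable, and the whole scheme may depend on $\delta$ and on $\mathcal C$.

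The definition is modelled on the usual penalty proof, in which $q=1$. There $Z$ is the set of controls with a small multiple of the metric $\operatorname{meas}\{u\ne u'\}$, and $V_P$ is a penalty function. Multipliers are obtained by comparing the Ekeland point with arbitrarily close controls. Read contrapositively, the passage to the limit says that if the reference process is not an extremal, then one of these comparisons eventually gives (1.1). Points of $Z$ may also carry meshes, penalty parameters, multipliers or several controls. A one-point space $Z$ gives deterministic algorithms.

We call $\mathcal C$ *uniform* if two conditions hold. First, its problems share $f(t,\bar x(t),\cdot)$, $A(t)$, and the values and derivatives of $\psi_j,\varphi,g_j$ along $\bar x$. Second, they satisfy the hypotheses in use with common bounds and common moduli of continuity and differentiability. The moduli may depend measurably on $(t,u)$.

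We shall treat (a) and (b) separately, by means of two model problems. Let $K=\operatorname{diag}(\kappa_1,\dots,\kappa_r)$ with $1\le\kappa_1\le\dots\le\kappa_r$, and let $h:\mathbb R^r\to\mathbb R^r$ be bounded and continuous. Put $Q=[-1,1]^r$. The states are $y,w\in\mathbb R^r$ and $z,\chi\in\mathbb R$, all starting at zero. The control is $(u,v)\in Q\times[0,1]$, and the reference process is zero.

$$
\begin{cases}
\text{Minimize } -z(2),\\
\dot y=u,\quad \dot z=v&\text{on }[0,1),\\
\dot\chi=v,\quad \dot w=kv\,(z-|\chi|)_+^{k-1}\,h(y/z^k)&\text{on }[1,2],\\
Ky(2)+w(2)=0,\quad z(2)-\chi(2)\le0;
\end{cases}\tag{Pa}
$$

$$
\begin{cases}
\text{Minimize } -z(2),\\
\dot y=u,\quad \dot z=v&\text{on }[0,1),\\
\dot w=z_+^k\,h(y/z^k)&\text{on }[1,2],\\
Ky(2)+w(2)=0.
\end{cases}\tag{Pb}
$$

Derivatives not displayed are zero, and the terms containing $h$ are zero for $z\le0$.

Let $\pi_Q$ be the projection onto $Q$. Let $\mathcal H_\ell$ be the set of $\ell$-Lipschitz maps $h$ with $|h|\le1$ and $h=h\circ\pi_Q$. Norms are Euclidean unless stated otherwise. For $h\in\mathcal H_\ell$, problem (Pa) uses only (a): its reference field vanishes identically, and the other fields are locally Hölder with exponent $1-1/k$. Problem (Pb) uses only (b): all its fields are locally Lipschitz and differentiable at the origin.

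**Theorem 1.3.** *Let $r\ge1$.*

- (i) *Assume (H1)–(H4), and suppose that $(\bar x,\bar u)$ is not an extremal. For every small $\varepsilon>0$ one can construct, without a fixed point theorem, processes $(x_\xi,u_\xi)$, $\xi\in Q$, and a continuous map $G:Q\to Q$ such that*
$$\|x_\xi-\bar x\|_C+\operatorname{meas}\{u_\xi\ne\bar u\}=O(\varepsilon),$$
*and $u_\xi$ is an improvement if and only if $G(\xi)=\xi$.*
- (ii) *Let $G:Q\to Q$ be continuous, let $K$ be the identity and let $h=-G\circ\pi_Q$. Then (Pa) and (Pb) satisfy (H1)–(H4), and the zero process is not an extremal. In either problem, the values of $y(2)/z(2)^k$ on improvements are exactly the fixed points of $G$.*

Thus Brouwer's theorem in dimension $r$ gives the refined PMP with $r$ equality constraints. Conversely, the PMP under (a) alone, or under (b) alone, gives Brouwer's theorem in dimension $r$.

The next theorem describes what variational schemes can do, with any number of inequality and state constraints.

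**Theorem 1.4.** *Let $\mathcal C$ be a uniform class satisfying (H1)–(H4) whose reference process is not an extremal.*

- (i) *Under (C) there is a scheme of order 1 and tolerance 0.*
- (ii) *If $r\le1$, there is a scheme of order 2 and tolerance 0.*
- (iii) *Under (L), if $r\ge2$, there are schemes of tolerance $\delta$ and order $O(\delta^{1-r})$ as $\delta\downarrow0$.*

Our main result describes what they cannot do.

**Theorem 1.5.** *Let $\ell>0$ be different from $\kappa_1,\dots,\kappa_r$, and put*
$$d=\#\{i:\kappa_i<\ell\}.$$
*Let $\mathcal C$ consist either of the problems (Pa) or of the problems (Pb), with $h\in\mathcal H_\ell$. Let $q(\delta)$ be the least order of a variational scheme of tolerance $\delta>0$ for $\mathcal C$.*

*If $d\le1$, then $q(\delta)\le5$. If $d\ge2$, there are constants $c,C>0$, depending only on $K,\ell,k$, such that*
$$c\,\delta^{1-d}\le q(\delta)\le C\,\delta^{1-d}\quad\text{for all small }\delta>0.$$
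*The lower bound already holds for a finite subclass, depending on $\delta$, in which every $h$ is $C^\infty$.*

For $r\ge2$ and $\ell>\kappa_r$, schemes of bounded order are therefore impossible, and Theorem 1.4(iii) is sharp. A scheme must inspect at one time as many trajectories as are needed to compute a topological degree. The finite subclass matters here: a proof whose parameters must be sufficiently large, depending on the problem, can use one choice for all its members. The obstruction applies equally to every necessary condition that reduces to the PMP at points of differentiability, including the Michel–Penot version in [23].

The number $d$ is the largest corank of $K+M$ over matrices with $\|M\|\le\ell$. It counts the independent abnormal multipliers that the Lipschitz bound alone cannot exclude.

The model problems have two further consequences.

**Theorem 1.6.**

- (i) *For $r=2$ there are problems (Pa) and (Pb), with computable dynamics on each of the two time intervals, in which the zero process is not an extremal but is optimal among all feasible processes with computable terminal state.*
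- (ii) *For a rational $r\times r$ matrix $M$ with entries in $[1,2]$, consider (Pb) with $K$ the identity, $k=2$ and*
$$\dot w=(y-My)_+-(y-My+z_+^2\mathbf 1)_+,\qquad \mathbf 1=(1,\dots,1)^T.$$
*The zero process is not an extremal. Finding a constant rational control that improves it is PPAD-complete, with $r$ and $M$ as input.*

Theorem 1.3(i) is a form of the known topological proof, included to identify the dimension. Theorem 1.4(i) expresses the classical Lyusternik argument; see [16]. The closest predecessors of Theorem 1.5 come from complexity theory. Hirsch, Papadimitriou and Vavasis [14] proved lower bounds for deterministic fixed point algorithms, and Chen and Deng [8] obtained the sharp order $\delta^{1-d}$. This corresponds to a one-point space $Z$. Ding and Yuan [11] have recently used such bounds in constrained nonsmooth optimization. Finite spaces $Z$ correspond to local search [17], to which the parity arguments of [20] are known not to reduce in the oracle model [7]. Our combinatorial argument adapts the width method of [3,5]. To our knowledge, the sharp bound for Ekeland's principle on arbitrary complete spaces, its dependence on the corank, and the consequences for the PMP are new.

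Theorem 1.5 concerns the schemes of Definition 1.2. It does not cover arguments that average the data over sets much wider than the probed tubes, although Theorem 1.3(ii) applies to these as well. We do not treat the borderline values $\ell=\kappa_i$.

The paper is organized as follows. Section 2 contains auxiliary results on flows and extensions of maps. Section 3 constructs the inner approximation. Section 4 proves the four theorems, and Appendix A proves a mixing lemma.

## 2. Flows on a grid and extension of maps

In this section $d\ge2$ and $N\ge2$ are integers. Divide $[0,N]^d$ into closed unit cubes, called *cells*, and put $C_0=[0,1]^d$. A *wall* is a common $(d-1)$-dimensional face of two cells. For a wall $e$ of a cell $C$, put $[C:e]=1$ if the outward normal points in a positive coordinate direction, and $[C:e]=-1$ otherwise.

A *flow* $\sigma$ assigns a value in $\{-1,0,1\}$ to every wall. The *charge* of a cell is
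$$\operatorname{ch}_\sigma(C)=\mathbf 1_{\{C=C_0\}}+\sum_{e\text{ a wall of }C}[C:e]\,\sigma(e).$$
The cell is *balanced* if its charge is zero.

For a set $\mathcal S$ of cells, let $\partial\mathcal S$ be the set of walls separating $\mathcal S$ from its complement. If $C_e$ is the cell of $\mathcal S$ adjacent to $e\in\partial\mathcal S$, then
$$\sum_{C\in\mathcal S}\operatorname{ch}_\sigma(C)=\mathbf 1_{\{C_0\in\mathcal S\}}+\sum_{e\in\partial\mathcal S}[C_e:e]\,\sigma(e).\tag{2.1}$$
In particular, every flow has an unbalanced cell.

The first proposition is a standard isoperimetric inequality.

**Proposition 2.1.** *If $|\mathcal S|\le N^d/2$, then $|\mathcal S|\le\frac N2|\partial\mathcal S|$.*

**Proof.** Join each ordered pair of cells by the path that corrects their coordinates one after another, in a fixed order. A given wall is crossed in a given direction by $N^{d-1}j(N-j)\le N^{d+1}/4$ paths, for some $j$. At least $|\mathcal S|N^d/2$ paths lead from $\mathcal S$ to its complement, and each crosses $\partial\mathcal S$ outwards. $\square$

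A *partial flow* assigns values to some of the walls. We call it *safe* if, for every set $\mathcal S$ of at most $N^d/2$ cells, it extends to a flow that balances all cells of $\mathcal S$.

**Proposition 2.2.**

- (a) *The empty partial flow is safe, and restrictions of safe partial flows are safe.*
- (b) *If a safe partial flow is defined on all walls of a cell, then it balances that cell.*
- (c) *A safe partial flow has a safe extension to any larger set of at most $N^{d-1}/6$ walls.*

**Proof.** The unit charge of $C_0$ can be moved along a simple path to any cell outside $\mathcal S$. Hence the empty partial flow is safe. The rest of (a), and (b), follow from the definition.

Put $n_0=N^{d-1}/6$.

*Claim.* If a partial flow $\rho$ on at most $n_0$ walls is not safe, then some set of at most $N^d/6$ cells is balanced by no extension of $\rho$.

Take a set $\mathcal S$ of at most $N^d/2$ cells that no extension balances. Choose an extension $\sigma$ minimizing $\sum_{C\in\mathcal S}|\operatorname{ch}_\sigma(C)|$, and an unbalanced cell $C_1\in\mathcal S$. Suppose first that its charge is positive.

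Call a wall *free* if $\rho$ is not defined on it. Allow a step from a cell $C$ across a free wall $e$ whenever $[C:e]\sigma(e)>-1$. Lowering this product by one moves a unit of charge from $C$ to its neighbour. Let $\mathcal S'$ be the set of cells reachable from $C_1$ by such steps, including $C_1$. By minimality, $\mathcal S'$ contains no cell outside $\mathcal S$ and no cell of negative charge. Its total charge is therefore at least one.

Every free wall in $\partial\mathcal S'$ contributes $-1$ to (2.1), which is the least possible value. Thus every extension of $\rho$ gives $\mathcal S'$ a positive total charge. If there are $n_1$ such free walls, (2.1) also gives $1\le1+n_0-n_1$. Hence $|\partial\mathcal S'|\le2n_0$, and Proposition 2.1 gives $|\mathcal S'|\le N^d/6$.

If $C_1$ has negative charge, reverse the signs. Then (2.1) gives $-1\ge n_1-n_0$, with the same conclusion. This proves the claim.

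For (c) it suffices to add one wall $e$ to the domain of a safe partial flow $\rho$. Suppose that all three extensions $\rho_j$, given by $\rho_j(e)=j\in\{-1,0,1\}$, are unsafe. The claim gives three sets $\mathcal S_j$ whose union has at most $N^d/2$ cells. Some extension $\sigma$ of $\rho$ balances this union. For $j=\sigma(e)$, it extends $\rho_j$ and balances $\mathcal S_j$, a contradiction. $\square$

We now turn flows into maps.

**Lemma 2.3.** *There is a constant $L_d$, independent of $N$, and for each flow $\sigma$ an $L_d$-Lipschitz map $\theta_\sigma:[0,N]^d\to[-1,1]^d$, such that:*

- (a) *its restriction to a cell depends only on the values of $\sigma$ on the walls of that cell;*
- (b) *$|\theta_\sigma|\ge1$ on every balanced cell;*
- (c) *its $i$th component equals $-1$ where $a_i=0$, and $1$ where $a_i=N$.*

**Proof.** Let $\Sigma$ be the boundary of $[-1,1]^d$, and put $\theta^0_i(a)=\min\{2a_i-1,1\}$. The map $\theta^0$ sends the boundary of every cell into $\Sigma$. Its degree is one on $\partial C_0$. It is zero on the boundary of every other cell, where one component is identically one.

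Orient each wall $e$ as part of the boundary of the cell $C$ with $[C:e]=1$. Homotopy classes of maps $e\to\Sigma$ that agree with $\theta^0$ on $\partial e$ are classified by an integer, their degree relative to $\theta^0|_e$. Define $\theta_\sigma$ on $e$ to be a piecewise linear map of relative degree $\sigma(e)$. Leave $\theta^0$ unchanged on the boundary of $[0,N]^d$. This gives (c), and
$$\deg(\theta_\sigma|_{\partial C})=\operatorname{ch}_\sigma(C).$$

If $C$ is balanced, Hopf's degree theorem gives an extension $C\to\Sigma$, which can be taken piecewise linear. Otherwise take any piecewise linear extension $C\to[-1,1]^d$.

Up to translation, only finitely many configurations of walls and cells occur, and their list does not depend on $N$. Fixing one choice for each configuration gives (a) and a common Lipschitz constant. $\square$

## 3. Construction of the inner approximation

In this section (H1)–(H4) hold and $(\bar x,\bar u)$ is not an extremal. Derivatives of $\psi_j,\varphi,g_j$ are evaluated along $\bar x$. For a control $v$ put
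$$\Delta_v(t)=f(t,\bar x(t),v(t))-f(t,\bar x(t),\bar u(t)),$$
and let $y_v$ solve $\dot y_v=Ay_v+\Delta_v$, $y_v(S)=0$. If $r=0$, the cube $Q$ is a point.

**Lemma 3.1.** *There are controls $v_1,\dots,v_N$ and affine functions $\alpha_i:Q\to[0,\infty)$ such that, for every $\xi\in Q$, the arc $y_\xi=\sum_i\alpha_i(\xi)y_{v_i}$ satisfies*
$$D\varphi\,y_\xi(T)=\xi,\qquad D\psi_j\,y_\xi(T)<0\ \ (j\in I),\qquad D_xg_j\,y_\xi(t)<0\ \ (t\in T_j).\tag{3.1}$$

**Proof.** Let $Y$ be the convex cone generated by the arcs $y_v$. Put $E=\mathbb R^I\times\prod_jC(T_j)$, omitting empty sets $T_j$. Let $\mathcal Ay\in E$ collect the left sides of the inequalities in (3.1), and let $\mathcal By=D\varphi\,y(T)$.

A non-negative functional $e^*$ on $E$ consists of numbers $\lambda_j$ and measures $\mu_j$. For the adjoint arc $p$ associated with $(e^*,\gamma)$, integration by parts gives
$$\langle e^*,\mathcal Ay_v\rangle+\gamma^T\mathcal By_v=-\int_S^Tp^T\Delta_v\,dt.$$
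If this is non-negative for all $v$, the maximum condition follows. Indeed, let $v$ equal a point of a countable dense subset of $U$ on an arbitrary measurable set, and $\bar u$ elsewhere. Hence no nonzero pair $(e^*,\gamma)$ with $e^*\ge0$ makes this functional non-negative on $Y$.

Taking $e^*=0$ shows that $\mathcal BY=\mathbb R^r$. Choose $y_i^\pm\in Y$ whose images under $\mathcal B$ are plus and minus the $i$th coordinate vector. Then
$$\tilde y_\xi=\sum_{i=1}^r\Big(\frac{1+\xi_i}2y_i^++\frac{1-\xi_i}2y_i^-\Big)$$
satisfies $\mathcal B\tilde y_\xi=\xi$.

Since $\mathcal A\tilde y_\xi$ is bounded on $Q$, the convex set $\{(\mathcal Ay+e,\mathcal By):y\in Y,\ e>0\}$ has interior points. It contains zero, for otherwise separation would give an excluded pair $(e^*,\gamma)$. Thus some $y^0\in Y$ has $\mathcal Ay^0<0$ and $\mathcal By^0=0$. Take $y_\xi=Ry^0+\tilde y_\xi$ with $R$ large. $\square$

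**Lemma 3.2.** *For every small $\varepsilon>0$ there are processes $(x_\xi,u_\xi)$, $\xi\in Q$, with $u_\xi$ continuous in measure, such that:*

- (a) *$\|x_\xi-\bar x\|_C+\operatorname{meas}\{u_\xi\ne\bar u\}=O(\varepsilon)$, the inequality and state constraints hold, and the gain is at least a fixed positive multiple of $\varepsilon$;*
- (b) *$\varphi(x_\xi(T))=\varepsilon(\xi+h_\varepsilon(\xi))$, where $h_\varepsilon$ is continuous and tends to zero uniformly as $\varepsilon\downarrow0$;*
- (c) *the Lipschitz constant of $h_\varepsilon$ is bounded under (L), and tends to zero under (C).*

*In a uniform class, the controls and the estimates can be taken the same for all problems.*

**Proof.** Put $v_0=\bar u$ and
$$\omega_\varepsilon(t)=\max_{0\le i\le N}\ \sup_{|y|\le\sqrt\varepsilon}|f(t,\bar x(t)+y,v_i(t))-f(t,\bar x(t),v_i(t))|.$$
By (H1), $\|\omega_\varepsilon\|_{L^1}\to0$. Apply Lemma A.1 to $\Gamma=(\Delta_{v_1},\dots,\Delta_{v_N},c_f,k_f,\omega_\varepsilon,1)$. It gives a measurable $\tau:[S,T]\to[0,1]$ such that, for every Borel set $J\subset[0,1]$,
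$$\sup_t\Big|\int_S^t\big(\mathbf 1_J(\tau(s))-|J|\big)\Gamma(s)\,ds\Big|\le\varepsilon|J|.\tag{3.2}$$

Let $\bar\alpha$ bound all the $\alpha_i$, and put $J_i(\xi)=\varepsilon\bar\alpha(i-1)+[0,\varepsilon\alpha_i(\xi))$. Define
$$u_\xi(t)=\begin{cases}v_i(t)&\text{if }\tau(t)\in J_i(\xi),\\ \bar u(t)&\text{otherwise.}\end{cases}$$
All changes take place in $\Omega=\tau^{-1}[0,\varepsilon\bar\alpha N)$. By (3.2), the integrals of $1,c_f,k_f$ over $\Omega$ are $O(\varepsilon)$, and that of $\omega_\varepsilon$ is $o(\varepsilon)$. It also follows that $u_\xi$ is continuous in measure.

While $x_\xi$ stays in the $\varepsilon_0$-tube,
$$|\dot x_\xi-\dot{\bar x}|\le k_f|x_\xi-\bar x|+2c_f\mathbf 1_\Omega.$$
Gronwall's inequality keeps it there and gives $\|x_\xi-\bar x\|_C=O(\varepsilon)$. By (H2), dominated convergence and (3.2),
$$x_\xi(t)-\bar x(t)=\int_S^tA(x_\xi-\bar x)\,ds+\varepsilon\sum_i\alpha_i(\xi)\int_S^t\Delta_{v_i}\,ds+o(\varepsilon),$$
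uniformly in $t$ and $\xi$. Hence $x_\xi=\bar x+\varepsilon y_\xi+o(\varepsilon)$ uniformly.

The assertions about the gain and the endpoint functions now follow from (3.1). For the state constraints, $D_xg_j\,y_\xi$ is uniformly negative on a neighbourhood of $T_j$, and $g_j(t,\bar x(t))$ is uniformly negative outside it. The map $\xi\mapsto x_\xi$ is continuous: the trajectories are equicontinuous, and every limit point as $\xi'\to\xi$ is a trajectory of $u_\xi$, which is unique by (H4). This proves (a) and (b).

Assume (L), and put $e=x_\xi-x_{\xi'}$. Then
$$\dot e=[f(t,x_\xi,u_\xi)-f(t,x_{\xi'},u_\xi)]+[f(t,x_{\xi'},u_\xi)-f(t,x_{\xi'},u_{\xi'})].$$
The second bracket is supported on $\tau^{-1}(J)$ for a set $J$ of measure $O(\varepsilon)|\xi-\xi'|$. Thus (3.2) and Gronwall's inequality give $\|e\|_C=O(\varepsilon)|\xi-\xi'|$. This is the first assertion of (c).

On its support the second bracket equals $\pm\Delta_{v_i}+O(\varepsilon)k_f$. By (3.2), its integral over $[S,t]$ is
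$$\varepsilon\sum_i(\alpha_i(\xi)-\alpha_i(\xi'))\int_S^t\Delta_{v_i}\,ds+o(\varepsilon)|\xi-\xi'|.$$
Under (C), the first bracket differs from $Ae$ by $o(1)\|e\|_C$ in $L^1$. Here we use strict differentiability outside $\Omega$, and $\int_\Omega k_f\to0$ on $\Omega$. Consequently
$$e=\varepsilon(y_\xi-y_{\xi'})+o(\varepsilon)|\xi-\xi'|,$$
and strict differentiability of $\varphi$ completes the proof of (c).

In a uniform class, Lemma 3.1 involves only the shared data. Replacing $\omega_\varepsilon$ by the common modulus, capped at $2c_f$, makes the rest of the construction independent of the problem. $\square$

## 4. The proofs of Theorems 1.3–1.6

### 4.1. Problems (Pa) and (Pb)

Write $F(\xi)=K\xi+h(\xi)$. We shall use the following elementary inequality. If $\pi$ is the projection of $\mathbb R$ onto a closed interval containing zero, then
$$|\pi(\lambda t)-\pi(t)|\le|\lambda-1|\,|\pi(t)|\qquad(\lambda>0).\tag{4.1}$$

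**Lemma 4.1.** *Let $h$ be bounded and continuous. Then (Pa) and (Pb) satisfy (H1)–(H4), and the zero process is not an extremal. If a control has gain $z>0$ and, in (Pa), satisfies the inequality constraint, then*
$$Ky(2)+w(2)=z^kF\big(y(2)/z^k\big).\tag{4.2}$$
*If $h\in\mathcal H_\ell$, the fields of (Pb) are locally Lipschitz, and those of (Pa) are locally Hölder with exponent $1-1/k$.*

**Proof.** The fields are continuous because $h$ is bounded. The systems are triangular, so trajectories exist and are unique. The reference field is zero in (Pa) and $O(|z|^k)$ in (Pb). Hence (H1)–(H4) hold with $A=0$.

The adjoint arc is constant, with $p_y=-K\gamma$, $p_z=\lambda_0-\lambda_1$ and $p_\chi=\lambda_1$. In (Pb), $\lambda_1$ is absent. Maximization in $u$ on $[0,1)$ gives $\gamma=0$. In (Pa), maximization in $v$ on $[1,2]$ gives $\lambda_1=0$. Maximization in $v$ on $[0,1)$ then gives $\lambda_0=0$. So the zero process is not an extremal.

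The states $y,z$ are constant on $[1,2]$, which gives (4.2) for (Pb). For (Pa), use in addition
$$\int_0^{\chi(2)}k(z-\chi)_+^{k-1}\,d\chi=z^k\qquad\text{when }\chi(2)\ge z.$$

Let $h\in\mathcal H_\ell$. By (4.1), for $z>0$ the function $h(y/z^k)$ has local Lipschitz constants $O(z^{-k})$ in $y$ and $O(z^{-1})$ in $z$. This proves the assertion for (Pb). In (Pa) the nonlinear term is $O(z^{k-1})$ and has local Lipschitz constant $O(z^{-1})$. For two points at distance $\eta\le1$, use the second estimate if both have $z\ge\eta^{1/k}$, and the first otherwise. In both cases the values differ by $O(\eta^{1-1/k})$. $\square$

**Proof of Theorem 1.3.** For (i), use Lemma 3.2 and take $G=-h_\varepsilon$.

For (ii), the equation $F(\xi)=0$ reads $\xi=G(\pi_Q\xi)$, and its solutions are the fixed points of $G$. By (4.2), every improvement gives such a point. Conversely, a fixed point $\xi$ gives the improvement $(u,v)\equiv(\xi,1)$. $\square$

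### 4.2. The lower bound in Theorem 1.5

Let $d\ge2$. Write $\xi=(a,b)\in\mathbb R^d\times\mathbb R^{r-d}$ and $K=\operatorname{diag}(K',K'')$.

*Step 1. A finite family of problems.* Put
$$\beta=\frac1{2\kappa_d\sqrt d},\qquad\eta=\min\Big\{\frac1{2k},\frac{\ell-\kappa_d}{L_d}\Big\},\qquad N=\Big\lfloor\frac{\eta\beta}{2\delta}\Big\rfloor.$$
We take $\delta$ so small that $N\ge2$ and $k\delta\le1/2$. Let $\pi$ be the projection onto $[0,\beta]^d$. For each flow $\sigma$ define
$$\tilde h_\sigma(a,b)=\Big(-K'\pi(a)+\frac{\eta\beta}N\,\theta_\sigma\Big(\frac N\beta\pi(a)\Big),\ 0\Big).$$
Then $|\tilde h_\sigma|\le1$, and its Lipschitz constant is at most $\kappa_d+\eta L_d\le\ell$. The first $d$ components of $K\xi+\tilde h_\sigma(\xi)$ are
$$K'(a-\pi(a))+\frac{\eta\beta}N\,\theta_\sigma\Big(\frac N\beta\pi(a)\Big).$$
This vector has norm at least $\eta\beta/N\ge2\delta$ whenever $N\pi(a)/\beta$ belongs to a balanced cell. For $a=\pi(a)$ this is Lemma 2.3(b). For $a\ne\pi(a)$ it follows from Lemma 2.3(c), since the two terms have the same sign in a coordinate where $a_i\ne\pi(a)_i$.

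Let $h_\sigma$ be the convolution of $\tilde h_\sigma$ with a fixed smooth probability density supported in a ball of radius $\nu$ about zero. Choose $\nu$ so that $\ell\nu<\delta$ and $N\nu/\beta\le1/4$. Since $\beta+\nu<1$, we have $h_\sigma\in\mathcal H_\ell\cap C^\infty$. Denote the corresponding problem, (Pa) or (Pb), by $P_\sigma$.

The pair $(y,z)=\int_0^1(u,v)\,dt$ does not depend on $\sigma$. For a control with $z>0$, write $y/z^k=(a,b)$ and call $N\pi(a)/\beta$ its *position*. By (4.2), a control whose position lies in a balanced cell is not a $\delta$-improvement.

*Step 2. The information in a probe.* Say that a set $\mathcal W$ of cells *covers* a control if the control has zero gain or its position lies in a cell of $\mathcal W$. Let $E(\mathcal W)$ be the set of walls of all cells that meet a cell of $\mathcal W$. Then
$$|E(\mathcal W)|\le2d\,3^d|\mathcal W|.$$

*Claim.* If $\mathcal W$ covers a control, the result of probing it in $P_\sigma$ depends only on $\sigma|_{E(\mathcal W)}$.

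For zero gain the result does not depend on $\sigma$. Let $0<z\le1$. The trajectory and the data on the tube are determined by the values $h_\sigma(\tilde y/\tilde z^k)$ with $|(\tilde y,\tilde z)-(y,z)|\le\delta z^k$. For such points,
$$|\tilde y-y|/z^k\le\delta,\qquad|(z/\tilde z)^k-1|\le2k\delta.$$
By (4.1), each coordinate of the position changes by at most
$$\frac N\beta(\delta+2k\delta\beta)\le\frac\eta2(1+2k)\le\frac58.$$
The convolution adds at most $1/4$. Thus only cells meeting a cell of $\mathcal W$ are involved, and the claim follows from Lemma 2.3(a).

*Step 3. A lower envelope.* Suppose that the problems $P_\sigma$ have a scheme of order $q$, with functions $V_\sigma$, and that
$$3q\cdot2d\,3^d\le N^{d-1}/6.\tag{4.3}$$

Consider pairs $(\mathcal W,\rho)$ in which $|\mathcal W|\le q$ and $\rho$ is a safe partial flow with domain $E(\mathcal W)$. Let $Z(\mathcal W)$ be the set of $\zeta$ for which $\mathcal W$ covers all of $u_1(\zeta),\dots,u_q(\zeta)$. This set is closed. Indeed, $(y,z)$ depends continuously on the control, the position is continuous where $z>0$, and all controls with $z=0$ are covered.

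By the claim and (S2), the functions $V_\sigma$ with $\sigma$ extending $\rho$ coincide on $Z(\mathcal W)$. Let $V_{\mathcal W,\rho}$ equal this common function on $Z(\mathcal W)$ and $+\infty$ elsewhere. Put
$$V_*=\min_{(\mathcal W,\rho)}V_{\mathcal W,\rho}.$$
There are finitely many pairs, so $V_*$ is lower semicontinuous and non-negative. It is finite everywhere by Proposition 2.2 and (4.3). Ekeland's principle gives $\zeta_*$ such that
$$V_*(\zeta)+\operatorname{dist}(\zeta,\zeta_*)\ge V_*(\zeta_*)\qquad\text{for all }\zeta\in Z.\tag{4.4}$$

*Step 4. The rule fails at $\zeta_*$.* Choose a pair $(\mathcal W,\rho)$ attaining the minimum at $\zeta_*$. It determines the results of probing $u_1(\zeta_*),\dots,u_q(\zeta_*)$. Run the rule (S3) with these results.

Whenever the rule probes another control, add a cell covering that control to $\mathcal W$, and extend $\rho$ safely to the new set $E(\mathcal W)$. By the claim this determines the result of the probe. When the rule stops, do the same for the control it returns, or for $u_1(\zeta'),\dots,u_q(\zeta')$ if it returns a point $\zeta'$. At most $3q$ cells are used in all. By (4.3) and Proposition 2.2(c), all these safe extensions exist.

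Let $\sigma$ be any flow extending the final partial flow. The run just constructed is the run of the rule in $P_\sigma$, and $V_\sigma(\zeta_*)=V_*(\zeta_*)$.

If the rule returns a control, that control has zero gain or, by Proposition 2.2(b), has its position in a balanced cell. It is therefore not a $\delta$-improvement.

If the rule returns $\zeta'$, let $\mathcal W'$ consist of the at most $q$ cells chosen to cover $u_1(\zeta'),\dots,u_q(\zeta')$. The restriction $\sigma|_{E(\mathcal W')}$ is safe, so $V_*(\zeta')\le V_\sigma(\zeta')$. By (1.1),
$$V_*(\zeta')+\operatorname{dist}(\zeta',\zeta_*)<V_\sigma(\zeta_*)=V_*(\zeta_*),$$
contrary to (4.4).

Hence (4.3) is false, and
$$q>\frac{N^{d-1}}{36\,d\,3^d}\ge c\,\delta^{1-d}.\qquad\square$$

If $Z$ is compact, one can take for $\zeta_*$ a minimizer of $V_*$. The same bound then holds with the distance term omitted from (1.1).

### 4.3. The upper bounds

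The next lemma uses only the values of $F$. In it, a scheme returns a point $\xi$ with $|F(\xi)|\le\delta$, which we call a *solution*.

**Lemma 4.2.** *Consider maps $F(\xi)=K\xi+h(\xi)$ on $Q$, with $h$ continuous and $|h|\le1$. Suppose that a probe at $\xi$ returns $F(\xi)$.*

- (a) *For $\ell$-Lipschitz $h$ with $\ell<\kappa_1$, there is a scheme of order 1 with $\delta=0$.*
- (b) *For $r=1$ there is a scheme of order 2 with $\delta=0$.*
- (c) *For $\ell$-Lipschitz $h$, with $\ell$ as in Theorem 1.5, $d\ge1$ and $\delta>0$, there is a scheme of order $O(\delta^{1-d})$ as $\delta\downarrow0$. If $d=1$, order 5 suffices.*

**Proof.** (a) Put $\vartheta=\ell/\kappa_1$, $Z=Q$ and $V=2|F|/(1-\vartheta)$. If $F(\xi)=0$, return the solution $\xi$. Otherwise return
$$\xi'=\xi-K^{-1}F(\xi)=-K^{-1}h(\xi)\in Q.$$
Then $|\xi'-\xi|\le|F(\xi)|$ and $|F(\xi')|=|h(\xi')-h(\xi)|\le\vartheta|F(\xi)|$, which gives (1.1).

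(b) Take $Z=[-1,1]^2$ with the maximum metric. Put $V(a,b)=2|b-a|$ if $F(a)\le0\le F(b)$, and $V(a,b)=7$ otherwise. This function is lower semicontinuous. If the sign condition fails, return $(-1,1)$, where it always holds. If it holds and $a=b$, then $a$ is a solution. In the remaining case, probe the midpoint and return a half that retains the sign condition. Both moves satisfy (1.1).

(c) Write $\xi=(a,b)$ and $F=(F',F'')$, with $a$ and $F'$ in $\mathbb R^d$. If $d=r$, all steps concerning $b$ are omitted. Otherwise put $\vartheta=\ell/\kappa_{d+1}<1$. As in (a), the step
$$b\longmapsto b-(K'')^{-1}F''(a,b)\tag{4.5}$$
is a contraction of $[-1,1]^{r-d}$ and multiplies $|F''|$ by at most $\vartheta$. Its fixed point $b(a)$ is Lipschitz in $a$. Hence $\hat F(a)=F'(a,b(a))$ is Lipschitz, and
$$|F'(a,b)-\hat F(a)|\le C|F''(a,b)|,$$
with constants depending only on $K$ and $\ell$.

Take a small constant $\eta>0$ and a dyadic grid on $[-1,1]^d$ of mesh at most $\eta\delta$, with $N\ge2$ intervals per side and $N=O(1/\delta)$. A *companion* of a node $a$ is a point $b\in[-1,1]^{r-d}$. Call it *accurate* if $|F''(a,b)|\le\eta\delta$. For $\eta$ small enough, an accurate companion for which $(a,b)$ is not a solution satisfies
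$$|F'(a,b)|>\delta/2,\qquad|\hat F-F'(a,b)|<\delta/4\ \text{ on all grid cells containing }a.\tag{4.6}$$

Suppose that every node on the boundary of a grid box $B$ has such a companion. Then $\hat F\ne0$ on $\partial B$. Moreover, $\deg(\hat F,B,0)$ is determined by the probed values, because any two maps satisfying (4.6) are linearly homotopic on $\partial B$ without zeros. This degree is zero if $B$ is a single cell. It is one if $B=[-1,1]^d$, since $\pm\hat F_i\ge0$ where $a_i=\pm1$.

Fix $J$ with $\vartheta^J\le\eta\delta$, taking $J=0$ if $d=r$. A point of $Z$ consists of:

- a dyadic box $B$ of at least two cells, with a fixed bisection into $B_1$ and $B_2$;
- *old* companions at the nodes of $\partial B$;
- *new* companions at the nodes of $\partial B_1\cup\partial B_2$;
- a counter $j\in\{0,\dots,J\}$.

Its probes are the listed pairs $(a,b)$. There are $O(N^{d-1})$ of them, and five if $d=1$.

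Call the point *valid* if two conditions hold. First, all new companions satisfy $|F''|\le\vartheta^j$. Second, either $B=[-1,1]^d$, or the old companions are accurate, give no solution, and show that $\deg(\hat F,B,0)\ne0$. Validity is determined by the probes. The initial point, with $B=[-1,1]^d$, $j=0$ and all companions zero, is always valid.

The rule sends an invalid point to the initial one. At a valid point with $j<J$, it applies (4.5) to the new companions and increases $j$. At a valid point with $j=J$, it returns a solution if a new companion gives one. Otherwise, by additivity of the degree, one of $B_1,B_2$ has nonzero degree and so is not a single cell. The rule passes to that box, keeps the new companions on its boundary as old ones, and resets $j$ and the new companions to zero.

Each move from a valid point leads to a valid point and lowers the integer
$$R=(J+1)\log_2(\text{number of cells of }B)+J-j$$
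by one. Give $Z$ the discrete metric. Put $V=2R$ at valid points and $V=2\max R+2$ at invalid ones. Then (S1)–(S3) hold. $\square$

**Proof of Theorem 1.4.** Fix a small $\varepsilon$ in Lemma 3.2. Probing $u_\xi$ reveals $F(\xi)=\xi+h_\varepsilon(\xi)$, and $|h_\varepsilon|\le1$. If $r=0$, the single control so constructed is an improvement. Otherwise (i) and (ii) follow from Lemma 4.2(a) and (b), with $K$ the identity.

For (iii), let $s_0>0$ be a lower bound for the gains. Apply Lemma 4.2(c) with a common Lipschitz bound $\ell>1$, so that $d=r$, and with tolerance $\delta s_0^k/\varepsilon$. $\square$

**Completion of the proof of Theorem 1.5.** The constant control $(\xi,1)$, $\xi\in Q$, has gain one and satisfies the inequality constraint of (Pa). By (4.2), its constraint residual is $F(\xi)$. Apply Lemma 4.2(a) if $d=0$, and Lemma 4.2(c) if $d\ge1$. $\square$

### 4.4. Computability and complexity

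**Proof of Theorem 1.6.** (i) By the theorem of Orevkov and Baigger [4,19], there is a computable continuous map $G$ of the square into itself with no computable fixed point. Use it in Theorem 1.3(ii). The dynamics are computable, also at $z=0$, because $h$ is bounded and its coefficient tends to zero at an explicit rate. An improvement with computable terminal state would give the computable fixed point $y(2)/z(2)^k$.

(ii) The stated dynamics correspond to the bounded continuous map
$$h(\xi)=(\xi-M\xi)_+-(\xi-M\xi+\mathbf 1)_+.$$
The equation $\xi+h(\xi)=0$ says that $\xi$ is the projection of $\xi+\mathbf 1-M\xi$ onto $[0,1]^r$. Since all entries of $M$ are at least one, this is equivalent to
$$\xi\ge0,\qquad M\xi\ge\mathbf 1,\qquad\xi_i\big((M\xi)_i-1\big)=0,\quad i=1,\dots,r.\tag{4.7}$$

If $\xi$ solves (4.7), then $\xi/\sum_i\xi_i$ is a symmetric Nash equilibrium of the symmetric two-player game with cost matrix $M$. By (4.2), an improvement therefore gives the equilibrium $y(2)/\sum_iy_i(2)$. Conversely, a rational symmetric equilibrium $\pi$ gives the solution $\xi=\pi/(\pi^TM\pi)\in[0,1]^r$ and the rational improvement $(\xi,1)$. Both conversions take polynomial time.

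Finding an equilibrium of a two-player game is PPAD-complete [9], and so is finding a symmetric equilibrium of a symmetric game [21]. A positive affine change of the costs places them in $[1,2]$. $\square$

## Appendix A

We prove the mixing lemma used in Section 3. It is a variant of the one in [16].

**Lemma A.1.** *Let $\Gamma$ be an integrable vector function on $[S,T]$, and let $\varepsilon>0$. There is a measurable $\tau:[S,T]\to[0,1]$ for which (3.2) holds for every Borel set $J\subset[0,1]$.*

**Proof.** Take $\beta>0$. Divide $[S,T]$ into finitely many intervals, on each of which the integral of $|\Gamma|$ is at most $\beta$. Up to a null set, divide each interval into countably many sets $E$ of positive measure on which $\Gamma$ oscillates by at most $\beta$. For $t\in E$ put
$$\tau(t)=|E\cap[S,t]|/|E|.$$
Then $|E\cap\tau^{-1}(J)|=|J||E|$. Consequently
$$\Big|\int_E(\mathbf 1_J(\tau)-|J|)\Gamma\,ds\Big|\le2\beta|J||E|,\qquad\int_E\mathbf 1_J(\tau)|\Gamma|\,ds\le|J|\int_E(|\Gamma|+\beta)\,ds.$$
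Use the first estimate on the intervals contained in $[S,t]$, and the second on the remaining incomplete interval. The left side of (3.2) is then at most $\beta(3(T-S)+2)|J|$. It remains to choose $\beta$ small. $\square$

## References

[1] A.V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, 2000.

[2] A.V. Arutyunov, R.B. Vinter, A simple 'finite approximations' proof of the Pontryagin Maximum Principle under reduced differentiability hypotheses, *Set-Valued Anal.* 12 (2004) 5–24.

[3] A. Atserias, V. Dalmau, A combinatorial characterization of resolution width, *J. Comput. System Sci.* 74 (2008) 323–334.

[4] G. Baigger, Die Nichtkonstruktivität des Brouwerschen Fixpunktsatzes, *Arch. Math. Logik Grundlag.* 25 (1985) 183–188.

[5] E. Ben-Sasson, A. Wigderson, Short proofs are narrow—resolution made simple, *J. ACM* 48 (2001) 149–169.

[6] A. Bressan, On the intersection of a Clarke cone with a Boltyanskii cone, *SIAM J. Control Optim.* 45 (2007) 2054–2064.

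[7] J. Buresh-Oppenheim, T. Morioka, Relativized NP search problems and propositional proof systems, in: *Proc. 19th IEEE Conf. on Computational Complexity*, 2004, pp. 54–67.

[8] X. Chen, X. Deng, Matching algorithmic bounds for finding a Brouwer fixed point, *J. ACM* 55 (2008), Article 13.

[9] X. Chen, X. Deng, S.-H. Teng, Settling the complexity of computing two-player Nash equilibria, *J. ACM* 56 (2009), Article 14.

[10] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[11] Y. Ding, Y.-X. Yuan, Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints, arXiv:2611.06739, 2026.

[12] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974) 324–353.

[13] H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, *SIAM J. Control* 12 (1974) 229–236.

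[14] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5 (1989) 379–416.

[15] A.D. Ioffe, A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints, *Math. Program.* 58 (1993) 137–145.

[16] A.D. Ioffe, V.M. Tihomirov, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.

[17] D.S. Johnson, C.H. Papadimitriou, M. Yannakakis, How easy is local search?, *J. Comput. System Sci.* 37 (1988) 79–100.

[18] B.S. Mordukhovich, Discrete approximations and refined Euler–Lagrange conditions for nonconvex differential inclusions, *SIAM J. Control Optim.* 33 (1995) 882–915.

[19] V.P. Orevkov, A constructive mapping of the square onto itself displacing every constructive point, *Soviet Math. Dokl.* 4 (1963) 1253–1256.

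[20] C.H. Papadimitriou, On the complexity of the parity argument and other inefficient proofs of existence, *J. Comput. System Sci.* 48 (1994) 498–532.

[21] C.H. Papadimitriou, The complexity of finding Nash equilibria, in: *Algorithmic Game Theory*, Cambridge Univ. Press, 2007, pp. 29–51.

[22] L.S. Pontryagin, V.G. Boltyanskii, R.V. Gamkrelidze, E.F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Wiley, New York, 1962.

[23] I.A. Shvartsman, New approximation method in the proof of the Maximum Principle for nonsmooth optimal control problems with state constraints, *J. Math. Anal. Appl.* 326 (2007) 974–1000.

[24] H.J. Sussmann, Geometry and optimal control, in: J. Baillieul, J.C. Willems (Eds.), *Mathematical Control Theory*, Springer, New York, 1998, pp. 140–198.

[25] H.J. Sussmann, On the validity of the transversality condition for different concepts of tangent cone to a set, in: *Proc. 45th IEEE Conf. on Decision and Control*, 2006.

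[26] H.J. Sussmann, Set separation, approximating multicones, and the Lipschitz maximum principle, *J. Differential Equations* 243 (2007) 448–488.

[27] H.J. Sussmann, Generalized differentials, variational generators, and the maximum principle with state constraints, in: *Nonlinear and Optimal Control Theory*, Lecture Notes in Math. 1932, Springer, Berlin, 2008, pp. 221–287.

[28] R.B. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.
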